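\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{hypo}[theo]{Hypothesis}
\newtheorem{meth}[theo]{Method}
\newtheorem{rem}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Convergence of a Data Driven Method for Feedback Control Laws:\\ H\"older Continuous Value Functions and the Critical Exponent $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
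\maketitle

\begin{abstract}
This article concerns feedback laws learned by penalized least squares regression on the optimal feedback. The control problems have infinite horizon, locally Lipschitz data, a constant control matrix and a quadratic control cost. Kunisch and V\'asquez-Varas proved that regression converges if the value function is $C^2$, whereas their averaged feedback learning scheme needs only H\"older continuity with exponent $\gamma>1/2$. We show that regression over the whole domain, with a suitably scaled mixed Sobolev penalty and a sufficiently rich ansatz, also converges for every $\gamma>1/2$. If $h$ is the length scale of the penalty, the excess cost incurred up to time $T\ge1$, or up to the exit from a fixed subdomain, is $O(Th^{(2\gamma-1)/(1+\gamma)})$ outside a set of initial states of measure at most $e^{-T/\sqrt h}$. If the optimal trajectories stay in that subdomain, the closed loop cost over suitable horizons $T_n\to\infty$ converges to the value function in $L^p$ for all $p<\infty$. On a box, a number of random samples polynomial in $1/h$ suffices. For this penalty the exponent is sharp: there is a problem with $\gamma=1/2$ for which the method fails on an open set of initial states.
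\end{abstract}

\noindent\textbf{Key words.} optimal feedback control, regression, non-smooth value function, Hamilton--Jacobi--Bellman equation, semiconcavity.

\noindent\textbf{AMS subject classifications.} 49L12, 49N35, 68Q32, 93B52.

\section{Introduction}

A common way to synthesize a feedback law is to compute optimal controls for many initial states and to fit a smooth function to these data, see for instance \cite{AKK,NGK,EH,GA}. The fit is measured in the mean square sense, while its purpose is a small cost in closed loop. If the value function $V$ is not smooth, the two are hard to relate. The optimal feedback may then be discontinuous, a smooth fit is wrong near the discontinuities, and closed loop trajectories could spend a long time exactly there.

Kunisch and V\'asquez-Varas \cite{KV} prove two convergence theorems for learned feedback laws. The first, \cite[Theorem 4.1]{KV}, concerns the Averaged Feedback Learning Scheme (AFLS), which minimizes the mean closed loop cost. It gives convergence in $L^1$, and applies if $V$ is H\"older continuous with exponent $\gamma>1/2$ and a Lyapunov function exists. The second, \cite[Theorem 4.2]{KV}, concerns regression. It gives uniform convergence, but requires that $V$ be $C^2$ and belong to the space whose norm is penalized. In particular it does not cover their obstacle problem in the non-differentiable regime.

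The closest related results are the following. In \cite{KV2}, nearly optimal smooth feedback laws are built from a semiconcave $V$ by mollification, and from a H\"older continuous $V$ with $\gamma>1/2$ by a Moreau envelope followed by mollification. The constants in those $L^p$ estimates grow exponentially with the semiconcavity constant of the approximation. The same paper treats uniform approximations of the optimal feedback when $V\in C^1$. A parametrization which preserves semiconcavity is developed in \cite{KV3}. For finite horizon problems, Jones and Peet \cite{JP} bound the loss of performance by the $W^{1,\infty}$ error in the value function, and show that the $W^{1,p}$ error with $p<\infty$ gives no such bound. We know of no earlier closed loop convergence theorem for the minimizers of the regression problem when $V$ is merely H\"older continuous.

Here we improve the second theorem of \cite{KV} to the regularity of the first. For regression over the whole domain, \cite[Method 3.8]{KV}, we replace $V\in C^2$ by H\"older continuity with $\gamma>1/2$ near the closure of the domain. The dynamics and the running cost remain merely locally Lipschitz, and no one-sided bound is imposed on the Hessian of the fit. We obtain a rate, valid uniformly outside an exponentially small set of initial states. If the optimal trajectories stay inside the domain, convergence in every $L^p$ with $p<\infty$ follows. On a box we also cover Monte Carlo discretization, which was left open in \cite{KV}. Finally we prove that the method can fail for $\gamma=1/2$.

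Two restrictions should be stated at the outset. We do not treat all the penalties admitted in \cite{KV}, but one family: mixed Sobolev norms with length scale $h$ in the controlled directions and $h^2$ in the others. The penalty depends on neither $V$ nor $\gamma$, and the sharpness statement refers to it. Further, regression along optimal trajectories, \cite[Method 3.7]{KV}, is not treated.

The proof shows that the learned law can be far from optimal only where its flow expands volume at a high rate. In a bounded domain few trajectories can undergo much expansion. Several tools are borrowed. The comparison of controls which yields semiconcavity is classical \cite{CS}. Smoothing the Hamilton--Jacobi--Bellman (HJB) equation produces commutators as in \cite{DL,CET}. That a penalized fit behaves like a convolution goes back to Silverman \cite{Si}, and we localize it with exponential weights as in \cite{CT}. Liouville's formula is used in \cite{KV2} to bound the compression of the closed loop flow. We use it to bound the expansion, in the spirit of \cite{Ru}.

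Section 2 states the control problem, and Section 3 describes the method and the hypotheses. The main results and the convergence proof are in Section 4. Section 5 contains the example with critical regularity. The estimates for the regression problem are proved in the Appendix.

\section{Control problem}

We study the value function
\begin{equation}\label{P}
V(y_0)=\inf_{u\in L^2((0,\infty);\R^m)}\int_0^\infty\Big(\ell(y)+\frac\beta2|u|^2\Big)dt,\qquad y'=f(y)+Bu,\quad y(0)=y_0 .
\end{equation}
Here $\beta>0$, $0\ne B\in\R^{d\times m}$, the functions $f$ and $\ell\ge0$ are Lipschitz on bounded sets, and only controls with a global trajectory are admitted. To a function $v$ we associate the feedback law $u_v=-\beta^{-1}B^\top\nabla v$.

Components of $u$ in $\ker B$ can be discarded. After a linear change of the control and state variables we may therefore assume that
\begin{equation}\label{normal}
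\beta=1,\qquad y=(x,z)\in\R^m\times\R^{d-m},\qquad Bu=(u,0),\qquad u_v=-\nabla_xv .
\end{equation}
We use these coordinates throughout. If $m=d$, the variable $z$ is absent. By dynamic programming, every control satisfies
\begin{equation}\label{DPP}
V(y_0)\le\int_0^\tau\Big(\ell(y)+\frac12|u|^2\Big)dt+V(y(\tau)),
\end{equation}
with equality if it is optimal.

\section{A method for the construction of nearly optimal feedback laws}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain and $\Omega_\delta=\{y\in\Omega:\dist(y,\partial\Omega)>\delta\}$. We fix $\delta>0$ and an open set $\omega$ of initial states with $\overline\omega\subset\Omega_\delta$.

\begin{defi}
Let $u:\Omega\to\R^m$ be locally Lipschitz, $T>0$ and $y_0\in\omega$. Let $y$ solve $y'=f(y)+Bu(y)$, $y(0)=y_0$, and let $t_*$ be the minimum of $T$ and the exit time of $y$ from $\Omega_\delta$. The \emph{cost} and the \emph{excess cost} are
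\[
\cV_T(y_0,u)=\int_0^{t_*}\Big(\ell(y)+\frac12|u(y)|^2\Big)dt,\qquad
\cE_T(y_0,u)=\cV_T(y_0,u)+V(y(t_*))-V(y_0).
\]
\end{defi}

By \eqref{DPP} we have $\cE_T\ge0$. For trajectories which stay in $\Omega_\delta$, $\cV_T$ is the functional of \cite{KV}. The error estimate needs only the first of the next three hypotheses. For the limit $T\to\infty$ we add either of the other two.

\begin{hypo}\label{H:reg}
There are a bounded open set $\Omega'\supset\overline\Omega$ and $\gamma\in(\frac12,1]$ such that the infimum in \eqref{P} is finite and attained for all $y_0\in\Omega'$, and $V$ is $\gamma$-H\"older continuous on $\Omega'$.
\end{hypo}

\begin{hypo}\label{H:stab}
Every optimal trajectory starting in $\overline\omega$ remains in $\Omega_\delta$.
\end{hypo}

\begin{hypo}\label{H:lyap}
There are $U\in C^1(\Omega)$ and $c_0>\sup_\omega U$ such that the closure of $\{U<c_0\}$ lies in $\Omega_\delta$ and $\nabla U\cdot(f-B\nabla_xV)\le0$ almost everywhere in $\{U<c_0\}$.
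\end{hypo}

Under Hypothesis \ref{H:reg} the partial gradient $\nabla_xV$ exists almost everywhere in $\Omega$ and is bounded, see Lemma \ref{L:sc}. Thus Hypothesis \ref{H:lyap} and the method below are meaningful.

We turn to the penalty. Fix an integer $s\ge2$ and let $A=\{0,\dots,s\}^d$. Let $H^s_{mix}(\Omega)$ be the space of functions whose derivatives $\partial^a$, $a\in A$, belong to $L^2(\Omega)$. For $h\in(0,1)$ set
\[
h_i=\begin{cases}h,&i\le m,\\ h^2,&i>m,\end{cases}\qquad
D_h^a=\prod_{i=1}^d(h_i\partial_i)^{a_i},\qquad c_a=\prod_{i=1}^d\binom{s}{a_i},
\]
\[
\langle w,\tilde w\rangle_h=\sum_{a\in A}c_a\int_\Omega D_h^aw\cdot D_h^a\tilde w\,dy,\qquad \|w\|_h^2=\langle w,w\rangle_h .
\]
Let $X$ be the closure in $H^s_{mix}(\Omega)^m$ of the $x$-gradients of polynomials. It contains $\nabla_xv$ for every $v\in C^\infty(\R^d)$. We call $v\in C^2(\Omega)$ \emph{admissible} if $\nabla_xv\in X$, and for such $v$ we set
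\begin{equation}\label{J}
\cJ_h(v)=\int_\Omega|\nabla_xv-\nabla_xV|^2dy+\sum_{a\in A\setminus\{0\}}c_a\int_\Omega|D_h^a\nabla_xv|^2dy .
\end{equation}

\begin{meth}\label{M}
Given $h\in(0,1)$, a finite dimensional space $\Theta_n$ and a map $v_n$ from $\Theta_n$ to the admissible functions, minimize $\cJ_h(v_n(\theta))$ over $\theta\in\Theta_n$.
\end{meth}

Up to a constant factor this is \cite[Method 3.8]{KV}, with the second term of \eqref{J} in the role of $\alpha\mathcal P(\theta)$. Whenever $\nabla_xV\in L^2(\Omega)^m$, there is a unique $q_h\in X$ with
\begin{equation}\label{EL}
\langle q_h,w\rangle_h=\int_\Omega\nabla_xV\cdot w\,dy\qquad\text{for all }w\in X .
\end{equation}
It satisfies $\|q_h\|_h\le\|\nabla_xV\|_{L^2(\Omega)}$. Moreover $\cJ_h(v)-\inf\cJ_h=\|\nabla_xv-q_h\|_h^2$, where the infimum is over all admissible functions.

\begin{defi}
An admissible function $v$ is an \emph{$h$-solution} if $\cJ_h(v)\le\inf\cJ_h+h^{2d+2}$, that is, if $\|\nabla_xv-q_h\|_h\le h^{d+1}$.
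\end{defi}

\begin{hypo}\label{H:dense}
For every polynomial $\pi$, the distance in $H^s_{mix}(\Omega)^m$ from $\nabla_x\pi$ to $X_n=\{\nabla_xv_n(\theta):\theta\in\Theta_n\}$ tends to $0$ as $n\to\infty$.
\end{hypo}

This holds for polynomials of degree $n$, for hyperbolic cross polynomials, and for shallow networks of width $n$ with a smooth non-polynomial activation \cite[Theorem 4.1]{Pi}.

\begin{lemma}\label{L:n}
Under Hypothesis \ref{H:dense}, for each $h$ there is $n(h)$, independent of $f$ and $\ell$, with the following property. If $n\ge n(h)$ and $\|\nabla_xV\|_{L^2(\Omega)}\le1/h$, then $\inf_{w\in X_n}\|w-q_h\|_h\le h^{d+1}/8$. In particular every solution of Method \ref{M}, exact or up to a tolerance $h^{2d+2}/2$, is then an $h$-solution.
\end{lemma}

\begin{proof}
The solution operator of \eqref{EL} is the adjoint of the compact embedding $X\subset L^2(\Omega)^m$. It thus maps the ball of radius $1/h$ to a relatively compact set. The functions $\dist(\cdot,X_n)$ are $1$-Lipschitz and tend to $0$ on a dense subset of $X$, hence uniformly on this set.
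\end{proof}

Consequently one can choose $h_n\to0$, independently of $f$ and $\ell$, so that Method \ref{M} with $h=h_n$ produces $h_n$-solutions for all large $n$. We state our results for $h$-solutions.

\section{Convergence analysis}

We begin with the statements. From now on
\[
\sigma=\frac{2\gamma-1}{1+\gamma}\in\Big(0,\frac12\Big].
\]

\begin{theo}\label{T:main}
Let Hypothesis \ref{H:reg} hold.

\emph{(a)} There are $C,h_0>0$ such that for every $h\le h_0$, every $h$-solution $v$ and every $T\ge1$ there is a set $Z\subset\omega$ with
\begin{equation}\label{main}
|Z|\le e^{-T/\sqrt h}\qquad\text{and}\qquad \cE_T(y_0,u_v)\le CTh^\sigma\quad\text{for all }y_0\in\omega\setminus Z .
\end{equation}
Moreover $\|\cE_T(\cdot,u_v)\|_{L^p(\omega)}\le C_pTh^\sigma$ for every $p\in[1,\infty)$.

\emph{(b)} Assume in addition Hypothesis \ref{H:stab} or Hypothesis \ref{H:lyap}, and let $h_n\to0$. Then there are horizons $T_n\to\infty$ such that the following holds for every sequence $v_n^*$ of $h_n$-solutions, with $Z_n$ the sets from \emph{(a)}. For large $n$, the closed loop trajectories starting in $\omega\setminus Z_n$ remain in $\Omega_\delta$ on $[0,T_n]$. Under Hypothesis \ref{H:lyap} all those starting in $\omega$ do. Further, for every $p\in[1,\infty)$,
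\[
\sup_{\omega\setminus Z_n}|\cV_{T_n}(\cdot,u_{v_n^*})-V|\to0\qquad\text{and}\qquad \cV_{T_n}(\cdot,u_{v_n^*})\to V\ \text{ in }L^p(\omega).
\]
\end{theo}

\begin{cor}\label{C:MC}
Let Hypotheses \ref{H:reg} and \ref{H:dense} hold, and let $\Omega$ be a product of intervals. Replace the first integral in \eqref{J} by $\frac{|\Omega|}N\sum_{j=1}^N|\nabla_xv(Y_j)-\nabla_xV(Y_j)|^2$, where the $Y_j$ are independent and uniformly distributed in $\Omega$. Let $h$ be small and $n\ge n(h)$. Then, with probability at least $1-CN^{-1}h^{-6d-2}$, every minimizer of the sampled problem over $\Theta_n$ gives an $h$-solution, so that Theorem \ref{T:main} applies to it.
\end{cor}

\begin{theo}\label{T:sharp}
For every $s\ge2$ there are a problem \eqref{P} with $d=3$ and $m=1$, boxes $\omega$ and $\Omega$, and constants $\delta,\kappa,h_0,T_0>0$ with the following properties. Optimal controls exist for all initial states, $V$ is locally $\frac12$-H\"older continuous, $\partial_xV\in L^2_{loc}(\R^3)$, and Hypothesis \ref{H:stab} holds. Nevertheless every $h$-solution $v$ with $h\le h_0$ satisfies
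\[
\cV_T(y_0,u_v)\ge V(y_0)+\kappa\qquad\text{for all }y_0\in\omega\text{ and }T\ge T_0 .
\]
\end{theo}

Theorem \ref{T:sharp} is proved in Section 5 and Corollary \ref{C:MC} in the Appendix. For the rest of this section we assume Hypothesis \ref{H:reg} and take $h$ small. Constants $C,c>0$ may depend on the control problem, $\Omega$, $\omega$, $\delta$ and $s$, but not on $h$, $T$ or $v$. We fix $\chi_0\in C_c^\infty(\Omega')$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $\overline\Omega$, and set $W=\chi_0V$. This function is bounded and $\gamma$-H\"older continuous on $\R^d$.

The first step is a gain of regularity in the controlled directions.

\begin{lemma}\label{L:sc}
There is $L>0$ such that $W$ is $L$-Lipschitz in $x$, and for every $y=(x,z)$ the set $P(y)$ of all $p\in\R^m$ with
\begin{equation}\label{sc}
W(x+\xi,z)\le W(x,z)+p\cdot\xi+L|\xi|^{1+\sigma}\qquad\text{for all }\xi\in\R^m
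\end{equation}
is nonempty. The set $\cD$ where $g:=\nabla_xW$ exists has full measure. If $y_j\to y\in\cD$ and $p_j\in P(y_j)$, then $p_j\to g(y)$.
\end{lemma}

\begin{proof}
Let $y_0$ range over a compact subset of $\Omega'$ and let $(y,u)$ be optimal for $y_0$. Since $\|u\|_{L^2}^2\le2V(y_0)$, we have $|y(t)-y_0|\le C\sqrt t$ for small $t$. For small $\xi$ and $\tau$, start at $y_0\pm B\xi$ and apply the control $u\mp\xi/\tau$ on $[0,\tau]$. By Gronwall's lemma the resulting trajectories satisfy
\[
|y_\pm(t)-y(t)\mp(1-t/\tau)B\xi|\le C\tau|\xi|,\qquad 0\le t\le\tau .
\]
Add the inequalities \eqref{DPP} for $y_\pm$ and subtract twice the equality for $y$. This gives
\[
V(y_0+B\xi)+V(y_0-B\xi)-2V(y_0)\le\frac{|\xi|^2}\tau+C\tau|\xi|+C(\tau|\xi|)^\gamma .
\]
We take $\tau=|\xi|^{1-\sigma}$. As $(2-\sigma)\gamma=1+\sigma$, the right hand side is at most $C|\xi|^{1+\sigma}$.

We now use the following facts \cite[Theorems 2.1.7, 2.1.10, Propositions 3.3.1, 3.3.4]{CS}. A continuous function on an open convex set whose centered second differences are at most $C|\xi|^{1+\sigma}$ is semiconcave with modulus $C'r^\sigma$, where $C'$ depends only on $C$ and $\sigma$. It is locally Lipschitz, and at each point it has a supergradient satisfying \eqref{sc} on that set with constant $C'$. The latter inequality bounds the supergradients on a smaller ball in terms of $C'$, the radii and the supremum of the function.

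Hence $V$ is Lipschitz in $x$ near $\operatorname{supp}\chi_0$, uniformly in $z$. Since $\chi_0\ge0$ is smooth, $W$ is Lipschitz in $x$ and its second differences in $x$ are at most $C|\xi|^{1+\sigma}$ on all of $\R^d$. Applying the same facts to $W(\cdot,z)$ gives \eqref{sc}. By the theorems of Rademacher and Fubini, $\cD$ has full measure. Finally, $P$ is bounded, its graph is closed because $W$ is continuous, and $P(y)=\{g(y)\}$ for $y\in\cD$. This proves the last claim.
\end{proof}

\begin{rem}
The Lyapunov condition \cite[Hypothesis 3.4]{KV} with $\phi=V$ is stated at points where $V$ is touched from below by a $C^1$ function. These points are dense, and at each of them the $x$-gradient of the test function is the only element of $P(y)$. By the last claim of Lemma \ref{L:sc}, that condition implies Hypothesis \ref{H:lyap} for small $\delta$.
\end{rem}

Next we derive one half of the HJB equation in the sense of distributions. Let $F$ be a Lipschitz vector field, and let $\Phi_\tau$ be either $\mathrm{id}+\tau F$ or the flow of $F$. For continuous $\phi$ and compactly supported Lipschitz $\varphi$,
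\begin{equation}\label{lim}
\lim_{\tau\downarrow0}\int\varphi\,\frac{\phi\circ\Phi_\tau-\phi}{\tau}\,dy=-\int\phi\,\dv(\varphi F)\,dy .
\end{equation}
This is clear for smooth $\phi$. It extends to continuous $\phi$, since the substitution $\eta=\Phi_\tau(y)$, whose Jacobian is $1+O(\tau)$, bounds the integrals on the left by $C\sup|\phi|$ uniformly in $\tau$.

\begin{lemma}\label{L:hjb}
For every Lipschitz $\varphi\ge0$ with compact support in $\Omega$,
\[
-\int V\dv(\varphi f)\,dy\le\int\varphi\Big(\frac12|g|^2-\ell\Big)dy .
\]
\end{lemma}

\begin{proof}
Let $(y,u)$ be optimal for $y_0\in\Omega$, let $\tau$ be small and put $b=(\tau^{-1}\int_0^\tau|u|^2dt)^{1/2}$. On $[0,\tau]$ we have $|y(t)-y_0|\le C\tau(1+b)\le C\sqrt\tau$. Therefore
\[
y(\tau)=y_0+\tau f(y_0)+B\xi+r,\qquad|\xi|\le\tau b,\quad|r|\le C\tau^2(1+b).
\]
Let $L_\tau(y_0)\le L$ be the supremum of $|p|$ over $p\in P(\eta)$ and $|\eta-y_0|\le C\sqrt\tau$. It bounds the Lipschitz constant of $V$ in $x$ on this ball. Equality in \eqref{DPP} yields
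\[
V(y_0)\ge\tau\ell(y_0)-C\tau^{3/2}+\frac\tau2b^2+V(y_0+\tau f(y_0))-L_\tau(y_0)\tau b-C\tau^{2\gamma}(1+b).
\]
Minimizing the right hand side over $b$, we find
\[
\frac{V(y_0+\tau f(y_0))-V(y_0)}\tau\le\frac12\big(L_\tau(y_0)+C\tau^{2\gamma-1}\big)^2-\ell(y_0)+C\tau^{1/2}+C\tau^{2\gamma-1}.
\]
The right hand side is uniformly bounded. By Lemma \ref{L:sc} it tends to $\frac12|g(y_0)|^2-\ell(y_0)$ for $y_0\in\cD$. Multiply by $\varphi$, integrate, and use \eqref{lim} and Fatou's lemma.
\end{proof}

We now introduce the kernel which belongs to the penalty. Let $\Gamma$ be the $s$-fold convolution of $\frac12e^{-|t|}$. It is an even probability density and the fundamental solution of $(1-\partial_t^2)^s$. It lies in $W^{2s-1,\infty}(\R)$ and equals $e^{-|t|}$ times a polynomial in $|t|$ of degree $s-1$ with positive coefficients. Hence
\begin{equation}\label{ker}
|\Gamma^{(j)}|\le C\Gamma\quad(j\le s+1),\qquad\int_{|t|}^\infty\Gamma\le C\Gamma(t),\qquad\Gamma(t)\le Ce^{-|t|/2}.
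\end{equation}
In particular $\Gamma(t+r)\le C\Gamma(t)$ for $|r|\le2$. Set
\[
G(y)=\prod_i\Gamma(y_i),\qquad G_h(y)=\prod_ih_i^{-1}\Gamma(y_i/h_i),\qquad V_h=G_h*W,\qquad g_h=G_h*g=\nabla_xV_h .
\]
Then $G_h$ is the fundamental solution of $\cL_h=\prod_i(1-h_i^2\partial_i^2)^s=\sum_{a\in A}(-1)^{|a|}c_aD_h^{2a}$. Since $2\gamma>1$,
\begin{equation}\label{easy}
|V_h-W|\le Ch,\qquad|g_h|\le L,\qquad|\Delta_xV_h|\le C/h .
\end{equation}

The next lemma is the central estimate. It says that the optimal feedback oscillates at the scale of the kernel only where the smoothed feedback $-g_h$ has a large positive divergence.

\begin{lemma}\label{L:osc}
There are $C_1,C_2>0$ such that $\Xi_h:=C_1h^\sigma-C_2h\Delta_xV_h$ satisfies
\[
\int G_h(y-\eta)|g(\eta)-g_h(y)|\,d\eta\le\Xi_h(y)\quad(y\in\R^d),\qquad|g(y)-g_h(y)|\le\Xi_h(y)\quad(y\in\cD).
\]
\end{lemma}

\begin{proof}
Fix $y=(x,z)$ and put $\varepsilon=h^\sigma$, $\varpi(\xi,\zeta)=1+|\xi|^2+|\zeta|$ and
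\[
\phi(\xi,\zeta)=h^{-1}\big(W(x+h\xi,z+h^2\zeta)-W(y)\big).
\]
Since $2\gamma-1\ge\sigma$, we have $|\phi(\xi,\zeta)-\phi(\xi,0)|\le C\varepsilon(1+|\zeta|)$. By \eqref{sc}, for each $(\xi,\zeta)$ there is $p$, equal to $\nabla_\xi\phi(\xi,\zeta)$ when this exists, such that
\begin{equation}\label{sc2}
\phi(\xi',\zeta)\le\phi(\xi,\zeta)+p\cdot(\xi'-\xi)+L\varepsilon(1+|\xi'-\xi|^2)\qquad\text{for all }\xi' .
\end{equation}
Thus, for each $\xi$, the function $\phi(\cdot,0)-L\varepsilon|\cdot|^2$ has an affine majorant which exceeds it by $L\varepsilon$ at $\xi$. The infimum of these majorants is concave. We mollify it at scale $\varepsilon$ and recall that $\phi(\cdot,0)$ is $L$-Lipschitz. This gives a smooth concave function $\psi$ on $\R^m$, with derivatives of polynomial growth, such that
\begin{equation}\label{psi}
|\phi(\xi,\zeta)-\psi(\xi)|\le C\varepsilon\varpi(\xi,\zeta).
\end{equation}

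Write $\E$ for integration against $G(\xi,\zeta)$. In one dimension, \eqref{ker} gives
\[
\int\Gamma|F-F(0)|\,dt\le\int|F'(t)|\Big(\int_{|t|}^\infty\Gamma\Big)dt\le C\int\Gamma|F'|\,dt .
\]
Averaging out one variable at a time, we obtain the inequality $\E|F-\E F|\le C\,\E|\nabla F|$, compare \cite{BH}. Let $\bar p=\E\nabla\psi$ and $\psi_0(\xi)=\psi(\xi)-\E\psi-\bar p\cdot\xi$. We apply the inequality to $\psi_0$ and to $\nabla\psi$, and use that $|\nabla^2\psi|\le-\Delta\psi$ by concavity. It follows that $\E|\psi_0|\le-C\,\E\Delta\psi$. By \eqref{psi} and \eqref{ker},
\[
\E\Delta\psi=\int\psi\,\Delta_\xi G=\int\phi\,\Delta_\xi G+O(\varepsilon)=h\Delta_xV_h(y)+O(\varepsilon).
\]
Hence
\begin{equation}\label{psi0}
\E|\psi_0|\le C'\varepsilon-Ch\Delta_xV_h(y).
\end{equation}

Now take $\xi'=\xi+\nu$ with $|\nu|=1$ in \eqref{sc2}. By \eqref{psi},
\[
(\bar p-p)\cdot\nu\le\psi_0(\xi)-\psi_0(\xi+\nu)+C\varepsilon\varpi(\xi,\zeta).
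\]
A concave function is bounded in absolute value on a unit ball by a constant times its $L^1$ norm on the concentric ball of radius $2$, see \cite[Section 6.3]{EG}. Therefore, wherever $\nabla_\xi\phi$ exists,
\[
|\nabla_\xi\phi(\xi,\zeta)-\bar p|\le C\int_{|\xi'|<2}|\psi_0(\xi+\xi')|\,d\xi'+C\varepsilon\varpi(\xi,\zeta).
\]
Translation by at most $2$ changes $G$ by a bounded factor. So $\E|\nabla_\xi\phi-\bar p|$, and $|\nabla_\xi\phi(0,0)-\bar p|$ if $y\in\cD$, are at most $C\,\E|\psi_0|+C\varepsilon$. Since $\nabla_\xi\phi(\xi,\zeta)=g(x+h\xi,z+h^2\zeta)$ and $g_h(y)=\E\nabla_\xi\phi$, both claims follow from \eqref{psi0}.
\end{proof}

\begin{lemma}\label{L:res}
In $\Omega_\delta$ we have $\ \ell+f\cdot\nabla V_h-\frac12|g_h|^2\le L\,\Xi_h+Ch^\sigma$.
\end{lemma}

\begin{proof}
In this proof $f$ denotes a bounded Lipschitz extension of $f|_{\Omega'}$. Fix $y=(x,z)\in\Omega_\delta$. Apply Lemma \ref{L:hjb} to $\varphi=\chi G_h(y-\cdot)$, where $0\le\chi\in C_c^\infty(\Omega)$ equals $1$ on $\Omega_{\delta/2}$. Outside $\Omega_{\delta/2}$, the function $G_h(y-\cdot)$ and its gradient have $L^1$ norm $O(e^{-c/h})$. Hence
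\[
I:=-\int W(\eta)\dv_\eta\big(G_h(y-\eta)f(\eta)\big)d\eta\le\frac12(G_h*|g|^2)(y)-\ell(y)+Ch .
\]
With $F_i(\eta)=G_h(y-\eta)(f_i(\eta)-f_i(y))$ we have
\[
f(y)\cdot\nabla V_h(y)-I=\sum_{i=1}^d\int W\,\partial_iF_i\,d\eta .
\]
For $i\le m$ the integral equals $-\int g_iF_i\,d\eta=O(h)$. For $i>m$ write $\eta=(\eta_x,\eta_z)$. We may subtract $W(\eta_x,z)$ from $W(\eta)$, because it does not depend on $\eta_i$. The integral is then bounded by
\[
C\int G_h(y-\eta)\,|\eta_z-z|^\gamma\big(1+h^{-2}|\eta-y|\big)d\eta\le Ch^{2\gamma-1}\le Ch^\sigma .
\]
Finally, by Lemma \ref{L:osc},
\[
(G_h*|g|^2)(y)-|g_h(y)|^2=\int G_h(y-\eta)|g(\eta)-g_h(y)|^2d\eta\le2L\,\Xi_h(y).\qedhere
\]
\end{proof}

\begin{rem}
The last two proofs explain the scaling of the penalty. With a length scale $k\le h$ in the variable $z$, they produce the errors $k^\gamma/h$ and $hk^{\gamma-1}$. These are balanced at $k=h^2$, whatever the value of $\gamma$.
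\end{rem}

The learned law is not a convolution, because of the boundary of $\Omega$, the constraint that it be a gradient, and the finite dimensional ansatz. The following lemma, proved in the Appendix, controls the difference.

\begin{lemma}\label{L:fit}
Every $h$-solution $v$ satisfies $|\nabla_xv-g_h|\le Ch^{\sigma/2}$ and $|\Delta_xv-\Delta_xV_h|\le C$ in $\Omega_\delta$.
\end{lemma}

\begin{lemma}\label{L:vol}
Let $F$ be a locally Lipschitz vector field on $\Omega$ with $|\dv F|\le\Lambda$ almost everywhere in $\Omega_\delta$. Let $\Phi_t$ be its flow and $t_*(y_0)$ the minimum of $T$ and the exit time from $\Omega_\delta$. Then for all $\lambda>0$
\[
\Big|\Big\{y_0\in\omega:\int_0^{t_*}\dv F(\Phi_t(y_0))\,dt>\lambda\Big\}\Big|\le|\Omega|(1+\Lambda T)e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
We may modify $F$ outside $\overline{\Omega_\delta}$ so that it is globally Lipschitz. Then $\Phi_t$ is bi-Lipschitz, and by Liouville's formula its Jacobian is almost everywhere $J_t=\exp\int_0^t\dv F(\Phi_r)\,dr$. Since $\Phi_t$ maps $\{y_0\in\omega:t_*>t\}$ injectively into $\Omega$, the integral of $J_t$ over this set is at most $|\Omega|$. Moreover $J_{t_*}\le1+\Lambda\int_0^{t_*}J_t\,dt$. By Fubini's theorem $\int_\omega J_{t_*}dy_0\le|\Omega|(1+\Lambda T)$, and Markov's inequality gives the claim.
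\end{proof}

The last lemma adapts the compactness argument of \cite[Lemma 4.3]{KV}.

\begin{lemma}\label{L:comp}
\emph{(i)} Under Hypothesis \ref{H:stab}, for each $T$ there is $\kappa(T)>0$ such that $\cE_T(y_0,u)\ge\kappa(T)$ whenever the trajectory of a feedback law $u$ from $y_0\in\omega$ reaches $\partial\Omega_\delta$ during $[0,T]$.

\emph{(ii)} If $T_n\to\infty$ and the trajectories of $u_n$ from $y_n\in\omega$ remain in $\Omega_\delta$ on $[0,T_n]$, then $\liminf_n(\cV_{T_n}(y_n,u_n)-V(y_n))\ge0$.
\end{lemma}

\begin{proof}
Consider a sequence which violates one of the claims. Its costs are bounded, so the controls are bounded in $L^2$ and the trajectories are equicontinuous. After the time $t_*$, extend the controls by zero and the trajectories as constants. Along a subsequence, $t_*\to\bar t\in[0,\infty]$, the controls converge weakly and the trajectories converge locally uniformly. The limit $y$ solves the state equation up to time $\bar t$, starts in $\overline\omega$, and its cost is at most the lower limit of the costs. Recall also that $V$ is continuous on $\Omega'$.

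In case (i) we have $\bar t\le T$, $y(\bar t)\in\partial\Omega_\delta$, and equality holds in \eqref{DPP} on $[0,\bar t]$. Continuing optimally from $y(\bar t)$ gives an optimal trajectory which contradicts Hypothesis \ref{H:stab}. In case (ii) we have $\bar t=\infty$ and the cost of $y$ is less than $V(y(0))$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
(a) Let $u=u_v$ and $F=f+Bu$. By Lemma \ref{L:fit} and \eqref{easy}, almost everywhere in $\Omega_\delta$,
\begin{equation}\label{div}
|u|\le C,\qquad|\dv F+\Delta_xV_h|\le C,\qquad|\dv F|\le C/h .
\end{equation}
By Lemmas \ref{L:res} and \ref{L:fit}, everywhere in $\Omega_\delta$,
\begin{equation}\label{ver}
\begin{aligned}
\ell+\frac12|u|^2+\nabla V_h\cdot F&=\Big(\ell+f\cdot\nabla V_h-\frac12|g_h|^2\Big)+\frac12|u+g_h|^2\\
&\le Ch^\sigma-LC_2h\Delta_xV_h .
\end{aligned}
\end{equation}
We integrate along the closed loop trajectory and use \eqref{easy} and \eqref{div}. Since the flow preserves null sets, for almost every $y_0\in\omega$,
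\[
\cE_T(y_0,u)\le CTh^\sigma+LC_2h\int_0^{t_*}\dv F(y(t))\,dt .
\]
Apply Lemma \ref{L:vol} with $\lambda=2T/\sqrt h$. As $h\lambda\le2Th^\sigma$, we get $\cE_T\le CTh^\sigma$ outside a set $Z$ with
\[
|Z|\le|\Omega|(1+CT/h)e^{-2T/\sqrt h}\le e^{-T/\sqrt h}.
\]
The last inequality holds for small $h$, uniformly in $T\ge1$, because $T/h\le(T/\sqrt h)^2$. This proves \eqref{main}. On $Z$ we have $\cV_T+\cE_T\le CT$, since $|u|\le C$. This gives the $L^p$ bound.

(b) Under Hypothesis \ref{H:stab}, choose $T_n\to\infty$ so slowly that $T_nh_n^\sigma\to0$ and $CT_nh_n^\sigma<\kappa(T_n)$ for large $n$, with $C$ from \eqref{main}. By Lemma \ref{L:comp}(i), the trajectories from $\omega\setminus Z_n$ remain in $\Omega_\delta$ on $[0,T_n]$.

Under Hypothesis \ref{H:lyap}, fix $c_1\in(\sup_\omega U,c_0)$. For $y$ in the compact set $\{U\le c_1\}$ and any $h$-solution $v$, Lemma \ref{L:fit} gives
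\[
\nabla U(y)\cdot(f(y)+Bu_v(y))=\int G_h(y-\eta)\,\nabla U(y)\cdot(f(y)-Bg(\eta))\,d\eta+O(h^{\sigma/2}).
\]
The functions $\nabla U$ and $f$ are uniformly continuous on $\{U<c_0\}$, and $g$ is bounded. By the hypothesis, the right hand side is therefore at most some $\epsilon(h)\to0$, independent of $y$ and $v$. Choose $T_n\to\infty$ with $T_n(h_n^\sigma+\epsilon(h_n))\to0$. For large $n$, no trajectory from $\omega$ leaves $\{U\le c_1\}\subset\Omega_\delta$ during $[0,T_n]$.

In both cases $V\ge0$ implies $\cV_{T_n}-V\le\cE_{T_n}\le CT_nh_n^\sigma\to0$ on $\omega\setminus Z_n$. The corresponding uniform lower bound is Lemma \ref{L:comp}(ii). The set $Z_n$ contributes at most $CT_ne^{-T_n/(p\sqrt{h_n})}\to0$ to the $L^p$ norm.
\end{proof}

\begin{rem}
If $\nabla_xV$ is continuous in $\Omega$, then $h\Delta_xV_h\to0$ uniformly in $\Omega_\delta$. In this case \eqref{ver} gives $\cE_T\le T\,o(1)$ on all of $\omega$. With slowly growing horizons, the proof of (b) then yields convergence in $L^\infty(\omega)$, which is the conclusion of \cite[Theorem 4.2]{KV}.
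\end{rem}

\begin{rem}
In the obstacle problem of \cite[Section 5]{KV}, optimal controls exist and $V$ is locally Lipschitz for every value of the obstacle parameter \cite{KV2}. Further, $V(y)\ge c|y|^2$ and $V$ does not increase along optimal trajectories, so Hypothesis \ref{H:stab} holds if $\Omega$ is large. Theorem \ref{T:main} then applies with $\sigma=1/2$, also when $V$ is not differentiable.
\end{rem}

\section{A problem with critical regularity}

We construct a family of problems in which a parameter $\gamma\in[\frac12,1)$ is the H\"older exponent of $V$. The state is $(x,z_1,z_2)\in\R^3$, and
\begin{equation}\label{ex}
\begin{gathered}
x'=u,\qquad z_1'=S(x)+\vartheta(x)k(z_1),\qquad z_2'=-\gamma\vartheta(x)z_2,\\
\ell=\ell_0(x)+M\vartheta(x)|z_2|\min\{|z_1|,1\},\qquad\ell_0(x)=\tfrac12\min\{1,(x+2)^2\}.
\end{gathered}
\end{equation}
Here $M\ge1$, $S(x)=x\sin(\log x)$ on $(0,1]$ and $S=0$ elsewhere, and $\vartheta(x)=\min\{1,(-1-x)^+\}$. Further, $k(z_1)=z_1$ for $|z_1|\le1$ and $k(z_1)=\sgn(z_1)(2-|z_1|)^+$ otherwise. All data are Lipschitz on bounded sets.

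The controller has to bring $x$ to $-2$. It can correct $z_1$ only while $x>0$, and what remains of $z_1$ is charged once $x<-1$. For $\gamma=1/2$ it pays to turn back just to the left of $x=0$, except in a thin cusp around $z_1=0$. The regression does not resolve this cusp, and the learned law blocks the passage.

\subsection{Properties of the value function}

Let $V_0(x)=|\int_{-2}^x\sqrt{2\ell_0}\,|$, so that $V_0(x)=x+\frac32$ for $x\ge-1$. Since $\ell_0+\frac12u^2\ge\sqrt{2\ell_0}\,|x'|$, the cost over any time interval is at least the absolute change of $V_0(x)$ over it. The control $u=-\sgn(x+2)\sqrt{2\ell_0(x)}$ achieves $\int_0^\infty(\ell_0+\frac12u^2)dt=V_0(x(0))$.

Along any trajectory put $r(t)=\int_0^t\vartheta(x)$. Then $z_2(t)=z_2(0)e^{-\gamma r(t)}$, so the second part of $\ell$ contributes at most $M|z_2(0)|/\gamma$. Thus $V$ is finite. The dynamics have linear growth, so optimal controls exist by the direct method. Also $V\ge V_0$ and $V(0,0,z_2)=\frac32$.

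For $a\ge0$ let $I(a)=\int_0^\infty e^{-\gamma r}\min\{ae^r,1\}\,dr$. Direct integration gives $I(a)\le a^\gamma/(\gamma(1-\gamma))$, and $I(a)\ge a^\gamma/\gamma$ for $a\le1$. If a trajectory from $(x,z)$ has finite cost and never enters $\{x>0\}$, then $r(t)\to\infty$ and $dz_1/dr=k(z_1)$. The second part of its cost therefore equals
\begin{equation}\label{Psi}
\Psi(z)=M|z_2|\,I(|z_1|).
\end{equation}

If the same control is applied from $(x,z)$ and $(x,\tilde z)$, the difference of the $z_1$ components is at most $|z_1-\tilde z_1|e^{r(t)}$. Hence
\begin{equation}\label{hold}
|V(x,z)-V(x,\tilde z)|\le\frac{M|z_2|}{\gamma(1-\gamma)}|z_1-\tilde z_1|^\gamma+\frac M\gamma|z_2-\tilde z_2| .
\end{equation}
Moving from $x$ to $\tilde x$ at unit speed costs $O(|x-\tilde x|)$ and displaces $z$ by $O(|x-\tilde x|)$, locally uniformly. So $V$ is locally $\gamma$-H\"older continuous. The exponent is exact, because $V(-2,z)=\Psi(z)$ whenever $\Psi(z)\le\frac32$.

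We take $\Omega=(-9,9)^3$, $\delta=1$, and set
\[
K=2+e^{2\pi},\qquad a_0=\frac1{4K^2},\qquad\kappa=\frac{a_0}{16},\qquad\omega=(\epsilon,2\epsilon)\times(-\epsilon,\epsilon)\times(\tfrac34,\tfrac54).
\]
Here $\epsilon\le\kappa$ is so small that $V\le\frac32+\kappa$ on $\overline\omega$. Consider a trajectory from $\overline\omega$, as long as its accumulated cost is at most $2$. It satisfies $V_0(x)<4$ and spends at most $4$ units of time in $\{x>0\}$, so that $|z_1|\le6$. Thus
\begin{equation}\label{box}
\text{it remains in }[-7,7]^3\subset\Omega_\delta .
\end{equation}
In particular Hypothesis \ref{H:stab} holds. For $\gamma>1/2$, Theorem \ref{T:main} therefore applies to \eqref{ex}, although $V$ is not Lipschitz.

\subsection{Failure at the critical exponent}

\begin{proof}[Proof of Theorem \ref{T:sharp}]
Let $\gamma=\frac12$ and $M=K+2R$, where $R\ge1$ will be chosen depending only on $s$.

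\emph{Step 1: $\partial_xV\in L^2_{loc}$.} Let $\varphi$ be smooth and supported in a fixed ball, and let $0\le\chi\in C_c^\infty(\R^3)$ equal $1$ on that ball. Use the feedback $-\varphi$ in \eqref{DPP}, multiply by $\chi/\tau$, integrate and apply \eqref{lim}. This gives
\[
-\int V\partial_x\varphi\le\int\chi\ell-\int V\dv(\chi f)+\frac12\int\varphi^2 .
\]
So the distribution $\partial_xV$ is bounded on such $\varphi$ with $\|\varphi\|_{L^2}\le1$, which proves the claim.

\emph{Step 2: the region where it pays to turn back.} Start at $(0,z)$ with $0<a=|z_1|\le1$. There is $x_*\in[e^{-2\pi}\sqrt a,\sqrt a\,]$ with $S(x_*)=-\sgn(z_1)x_*$. Going to $x_*$ and back at unit speed costs $2x_*$ and changes $z_1$ by at most $x_*^2\le a$. By waiting at $x_*$ for a time at most $2a/x_*$, at cost rate $\frac12$, we can therefore return to $x=0$ with $z_1=0$. Hence
\[
V(0,z)\le\tfrac32+K\sqrt a .
\]

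Let $\mathcal N=\{|x|\le\frac12,\ |z_1|\le a_0,\ \frac12\le z_2\le2\}$, and let $(x,z)\in\mathcal N$ with $-R\sqrt a\le x\le0$, where $a=|z_1|$. A trajectory from $(x,z)$ is of one of three types.
\begin{itemize}
\item It reaches $x=0$ before $x=-1$. Then $z$ is unchanged until that time, and the least possible cost is $|x|+V(0,z)\le\frac32+|x|+K\sqrt a\le\frac52$.
\item It reaches $x=-1$ first and $x=0$ later. Then its cost is at least $\frac52$.
\item It never reaches $x=0$. By \eqref{Psi}, its cost is at least $\frac32-|x|+M\sqrt a\ge\frac32+|x|+K\sqrt a$.
\end{itemize}
The first type is thus optimal. For $Q(x,z)=V(x,z)-V(0,z)+x$ we conclude that, in $\mathcal N$,
\begin{equation}\label{Q}
Q=0\ \text{ if }-R\sqrt{|z_1|}\le x\le0,\qquad|Q|\le2|x|\ \text{ if }x\le0,\qquad|Q|\le8Mx\ \text{ if }x\ge0 .
\end{equation}
The two bounds follow by moving between $0$ and $x$ at unit speed. This costs $|x|$ and leaves $z$ unchanged if $x\le0$. If $x\ge0$ it changes $z_1$ by at most $x^2/2$, and we use \eqref{hold}.

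\emph{Step 3: the learned law blocks the passage.} Let
\[
\Sigma_h=\{x=-\sqrt R\,h,\ |z_1|\le a_0/2,\ \tfrac34\le z_2\le\tfrac54\}.
\]
We claim that $u_v\ge\frac12$ on $\Sigma_h$ for every $h$-solution $v$, if $h$ is small. We use Lemma \ref{L:int} of the Appendix, which does not involve $V$. Let $W=\chi_0V$, with a cutoff function $\chi_0$ equal to $1$ near $\overline\Omega$. Since $m=1$, the space $X$ contains $C_c^\infty(\Omega)$, and hence all compactly supported elements of $H^s_{mix}(\Omega)$. Apply \eqref{R1} to $\partial_xv-q_h$, and \eqref{R2} and \eqref{EL} to $q_h$. This gives $\partial_xv=\partial_x(G_h*W)+O(h)$ in $\Omega_\delta$.

For $\bar y\in\Sigma_h$ we have
\[
\partial_x(G_h*W)(\bar y)+1=\int(\partial_xG_h)(\bar y-\eta)\big(W(\eta)-W(0,\eta_z)+\eta_x\big)d\eta .
\]
The complement of $\mathcal N$ contributes $O(e^{-c/h})$, and in $\mathcal N$ the bracket equals $Q$. Substitute $\eta_x=h(\xi-\sqrt R)$ and $\eta_{z_1}=\bar z_1+h^2\zeta$, and use \eqref{ker} and \eqref{Q}. Below, $C_s$ depends only on $s$. The region $\eta_x>0$ contributes at most
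\[
C_sM\int_{\sqrt R}^\infty(\xi-\sqrt R)\Gamma(\xi)\,d\xi\le C_sMe^{-\sqrt R/2}.
\]
If $\eta_x\le0$ and $Q\ne0$, then $|\eta_{z_1}|<\eta_x^2/R^2$. This confines $\zeta$ to an interval of length $2(\xi-\sqrt R)^2/R^2$. That region therefore contributes at most
\[
C_sR^{-2}\int|\xi-\sqrt R|^3\,\Gamma(\xi)\,d\xi\le C_sR^{-1/2}.
\]
We fix $R$ so large that the two bounds add up to at most $\frac14$. The claim follows.

\emph{Step 4: conclusion.} Let $T\ge T_0=4/\kappa$, and let $h$ be so small that Step 3 applies and $\sqrt R\,h\le\kappa/2$. Suppose that $\cV_T(y_0,u_v)\le\frac32+2\kappa$ for some $y_0\in\omega$. By \eqref{box}, $t_*=T$. As $\int_0^T\ell_0\,dt\le2$, there is $t_2\le T$ with $\ell_0(x(t_2))\le2/T$. Then $x(t_2)<-1$ and $V_0(x(t_2))\le2/T$.

Let $t_1<t_2$ be the first time at which $x=-\sqrt R\,h$. The cost on $[t_1,t_2]$ is at least $\frac32-\sqrt R\,h-2/T\ge\frac32-\kappa$. So the cost on $[0,t_1]$ is at most $3\kappa$, which forces $t_1\le6\kappa$. Consequently $|z_1(t_1)|\le7\kappa\le a_0/2$ and $z_2(t_1)=z_2(0)$, that is, $y(t_1)\in\Sigma_h$. But $x'(t_1)\le0$, contrary to Step 3. Hence $\cV_T(y_0,u_v)>\frac32+2\kappa\ge V(y_0)+\kappa$.
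\end{proof}

\section{Conclusions}

With the penalty in \eqref{J} and a sufficiently rich ansatz, regression over the whole domain converges under the H\"older and Lyapunov conditions used for AFLS in \cite{KV}. The Lyapunov condition can be replaced by confinement of the optimal trajectories. The exponent $1/2$ is the exact threshold for this method.

Several questions remain open. We have not estimated the size $n(h)$ of the ansatz, and we do not claim that the rate $h^\sigma$ or the sample size in Corollary \ref{C:MC} is optimal. Theorem \ref{T:sharp} does not exclude that another penalty works for some $\gamma\le1/2$. For regression along optimal trajectories the data are distributed according to a possibly singular measure, and the comparison with a convolution is not available.

\appendix
\section{Properties of the regression problem}

We write $|w|_h^2=\sum_{a\in A}c_a|D_h^aw|^2$, and $\|w\|_{h,O}^2=\int_O|w|_h^2\,dy$ for an open set $O$.

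\begin{lemma}\label{L:int}
Fix $r>0$. Let $O\subset\Omega$ be the ball with center $y$ and radius $r$. Let $\chi\in C_c^\infty(O)$ be a translate of a fixed cutoff function, equal to $1$ on the concentric ball of radius $r/2$. Every $w\in H^s_{mix}(O)$ is $C^1$ in $O$, and for multi-indices $|b|\le1$,
\begin{align}
|D_h^bw(y)|&\le Ch^{-d}\|w\|_{h,O},\label{R1}\\
\big|D_h^bw(y)-\langle w,\chi\,(D_h^bG_h)(y-\cdot)\rangle_h\big|&\le Ce^{-c/h}\|w\|_{h,O}.\label{R2}
\end{align}
If $\cL_hw=0$ in $O$, then the inner product in \eqref{R2} vanishes.
\end{lemma}

\begin{proof}
For $\varphi\in C_c^\infty(\Omega)$, integration by parts gives $\varphi(y)=\langle\varphi,G_h(y-\cdot)\rangle_h$, and hence $D_h^b\varphi(y)=\langle\varphi,(D_h^bG_h)(y-\cdot)\rangle_h$. By \eqref{ker}, $\|D_h^bG_h\|_{h,\R^d}\le C\prod_ih_i^{-1/2}\le Ch^{-d}$. By density, compactly supported elements of $H^s_{mix}$ are $C^1$ and satisfy the same identity. Taking $\varphi=\chi w$ proves \eqref{R1}. Moving $\chi$ to the second factor changes the integrand only at distance at least $r/2$ from $y$. There the kernel and its derivatives are exponentially small, which gives \eqref{R2}. The last claim follows by density as well.
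\end{proof}

\begin{proof}[Proof of Lemma \ref{L:fit}]
By \eqref{R1}, in $\Omega_\delta$ the field $\nabla_xv-q_h$ is $O(h)$ and its first derivatives in $x$ are $O(1)$. It remains to estimate $e=q_h-g_h$. Mollifying $V_h$ shows that $g_h\in X$, so $e\in X$. Fix $\bar y=(\bar x,\bar z)\in\Omega_\delta$ and let $r=\delta/4$.

\emph{Step 1: an $L^2$ bound on the slice $z=\bar z$.} By \eqref{EL}, for $w\in X$,
\[
\langle e,w\rangle_h=\int_\Omega(g-g_h)\cdot w\,dy-\sum_{a\ne0}c_a\int_\Omega D_h^ag_h\cdot D_h^aw\,dy .
\]
For $a\ne0$ we have $D_h^ag_h(y)=\int(D_h^aG_h)(y-\eta)(g(\eta)-g_h(y))\,d\eta$. By \eqref{ker} and Lemma \ref{L:osc}, both $|g-g_h|$ and $|D_h^ag_h|$ are at most $C\min\{1,\Xi_h\}$. Hence
\begin{equation}\label{A1}
|\langle e,w\rangle_h|\le C\int_\Omega\Xi_h^{1/2}|w|_h\,dy .
\end{equation}
Choose $R_0$ with $\Omega\subset\{|x|<R_0\}$. Since $|g_h|\le L$, the divergence theorem gives
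\begin{equation}\label{A2}
\int_{|x|<R_0}\Xi_h(x,z)\,dx\le Ch^\sigma\qquad\text{for every }z .
\end{equation}
The choice $w=e$ shows that $\|e\|_h\le Ch^{\sigma/2}$.

To localize in $z$, let $\mu(z)=\prod_j\operatorname{sech}(\varepsilon_0(z_j-\bar z_j)/h^2)$ with $\varepsilon_0\in(0,1)$, and $\mu=1$ if $m=d$. As $\mu$ does not depend on $x$, multiplication by $\mu$ maps $X$ into $X$. Moreover $|D_h^a\mu|\le C\varepsilon_0\mu$ for $a\ne0$. By the Leibniz rule,
\[
\langle e,\mu e\rangle_h\ge(1-C\varepsilon_0)\int_\Omega\mu|e|_h^2\,dy,\qquad|\mu e|_h\le C\mu|e|_h .
\]
Fix $\varepsilon_0$ with $C\varepsilon_0\le\frac12$. From \eqref{A1} with $w=\mu e$, the Cauchy--Schwarz inequality and \eqref{A2},
\[
\int_\Omega\mu|e|_h^2\,dy\le C\int_\Omega\mu\,\Xi_h\,dy\le Ch^\sigma h^{2(d-m)}.
\]
On the cube $\mathcal C=\bar z+h^2(-1,1)^{d-m}$ we have $\mu\ge c$. The one dimensional Sobolev inequality, applied in each $z_j$, gives $|e(x,\bar z)|^2\le Ch^{-2(d-m)}\int_{\mathcal C}|e|_h^2(x,z)\,dz$ for almost every $x$ with $|x-\bar x|<r$. Therefore
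\begin{equation}\label{A3}
\int_{|x-\bar x|<r}|e(x,\bar z)|^2dx\le Ch^\sigma .
\end{equation}

\emph{Step 2: pointwise bounds.} Test \eqref{EL} with $\nabla_x\varphi$, $\varphi\in C_c^\infty(\Omega)$, and use $\cL_hg_h=g$. This gives $\dv_x\cL_he=0$ in $\Omega$. Since $\partial_ie_j=\partial_je_i$ for $i,j\le m$, it follows that $\Delta_x\cL_he=0$.

Let $\rho\in C_c^\infty(\R^m)$ be radial, supported in $\{|x|<r\}$, and of integral one. Let $\bar e$ be the convolution of $e$ with $\rho$ in the variable $x$. By Newton's theorem, the Dirac mass minus $\rho$ is the Laplacian of an integrable function supported in $\{|x|\le r\}$. Hence $\cL_h(e-\bar e)=0$ in the ball with center $\bar y$ and radius $r$. By Lemma \ref{L:int}, $e-\bar e$ and its first derivatives are exponentially small at $\bar y$. By \eqref{A3} and the Cauchy--Schwarz inequality, $|\bar e(\bar y)|+|\nabla_x\bar e(\bar y)|\le Ch^{\sigma/2}$. The same bound thus holds for $e$, which proves the lemma.
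\end{proof}

\begin{proof}[Proof of Corollary \ref{C:MC}]
We use the operator argument of \cite{SZ}. For small $h$, each point of $\Omega$ lies in a box contained in $\Omega$ with side lengths $h_i$. By the one dimensional Sobolev inequality in each variable, the evaluation $E_y:w\mapsto w(y)$ has norm at most $Ch^{-d}$ on $(X,\|\cdot\|_h)$. As a function of $w=\nabla_xv$, the sampled functional equals, up to a constant,
\[
\langle(I+\mathcal R)w,w\rangle_h-2\langle q_h+\varrho,w\rangle_h .
\]
Here $\mathcal R$ and $\varrho$ are the centered empirical means of $|\Omega|E_{Y_j}^*E_{Y_j}$ and $|\Omega|E_{Y_j}^*g(Y_j)$. By independence, the expectation of $\|\mathcal R\|_{HS}^2+\|\varrho\|_h^2$ is at most $Ch^{-4d}/N$, where $HS$ denotes the Hilbert--Schmidt norm. Let $c_2>0$ be a small constant. By Chebyshev's inequality, $\|\mathcal R\|+\|\varrho\|_h\le c_2h^{d+1}$ with probability at least $1-CN^{-1}h^{-6d-2}$.

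On this event $\frac12\le I+\mathcal R\le\frac32$. The minimizer $\hat q$ of the sampled functional over $X$ satisfies $(I+\mathcal R)(\hat q-q_h)=\varrho-\mathcal Rq_h$. Since $\|q_h\|_h\le C$, we get $\|\hat q-q_h\|_h\le h^{d+1}/8$ if $c_2$ is small. By Lemma \ref{L:n}, the distance from $\hat q$ to $X_n$ is at most $h^{d+1}/4$. Every minimizer $w$ over $X_n$ therefore satisfies $\|w-\hat q\|_h\le\sqrt3\,h^{d+1}/4$, and so $\|w-q_h\|_h\le h^{d+1}$.
\end{proof}

\end{document}
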